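\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ws}{w^\star}
\newcommand{\ls}{\lambda^\star}
\newcommand{\hw}{\hat w}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}

\title{A Short Convergence Proof for SOREL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral risks weight training losses according to their rank. Ge and Jiang introduced SOREL, a stochastic primal-dual method for minimizing a spectral risk plus a strongly convex regularizer. Their main theorem bounds its mean squared error after $K$ outer iterations by $O(G^2/(\mu^2K^2))$. We give a short, self-contained proof. After a shift of the dual variable, an exact iteration does not increase a weighted Euclidean distance to the saddle point, and the triangle inequality accounts for the error of the stochastic solver. The proof covers the inner loop and gives explicit constants. As in the original proof, $G$ must be a Lipschitz constant of the whole loss vector: we show that the theorem is false if $G$ is a Lipschitz constant of the individual losses only.
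\end{abstract}

\section{Introduction}

A model with a small average loss can still do badly on part of its training set. One remedy is to give larger losses more weight. For losses $\ell_1,\dots,\ell_n$ of a parameter $w\in\R^d$, the spectral risk is
$$R_\sigma(w)=\sum_{i=1}^n\sigma_i\ell_{[i]}(w),$$
where $\ell_{[1]}\le\dots\le\ell_{[n]}$ are the sorted losses and the weights $0\le\sigma_1\le\dots\le\sigma_n$ sum to one. Examples include the mean, the maximum, the conditional value at risk (CVaR), extremiles and exponential spectral risks.

Sorting makes $R_\sigma$ nonsmooth and makes mini-batch subgradients biased. The SOREL algorithm of Ge and Jiang~\cite{GJ} avoids both problems by alternating a projected step on the sample weights with a variance-reduced solve for $w$. Their main theorem \cite[Theorem~1]{GJ} states that, with a $\mu$-strongly convex regularizer,
\begin{equation}\label{eq:rate}
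\E\|w_K-\ws\|^2=O\left(\frac{G^2}{\mu^2K^2}\right).
\end{equation}
Its proof carries momentum terms and solver errors through four lemmas. It uses two auxiliary sequences and five conditions on the parameters, and it cites a separate convergence theorem for the inner loop.

\paragraph{Our Contributions.}
i) We replace the four lemmas, the auxiliary sequences and the parameter conditions by one lemma about a Euclidean distance (Lemma~\ref{lem:outer}). Its proof expands a square and adds the optimality conditions. ii) We analyze the inner loop directly (Lemma~\ref{lem:inner}), so that \eqref{eq:rate} follows from textbook convex analysis alone, with explicit constants and an explicit inner loop length. iii) We settle two points on which the statement in \cite{GJ} needs care: the meaning of $G$, and the effect of uniform sampling on the first iterations. Appendix~\ref{apx:examples} gives a counterexample for each.

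\section{Related work}

\paragraph{Spectral Risk Minimization.}
Mehta et al.~\cite{M23,M24} give linearly convergent stochastic methods for smoothed spectral risks. SOREL treats the unsmoothed problem. The algorithm, its parameter schedule and the rate \eqref{eq:rate} are due to Ge and Jiang. Our comments refer to their arXiv version of July 2024. We have not checked whether the conference version changes the constants.

\paragraph{Existing Convergence Proofs.}
With exact primal steps, the outer loop is an instance of the accelerated method of Hamedani and Aybat \cite[Remark~2.5]{HA}, which extends that of Chambolle and Pock~\cite{CP} to nonlinear couplings. Rasch and Chambolle~\cite{RC} obtain accelerated rates with inexact steps for bilinear couplings. Like \cite{GJ}, these analyses sum inequalities that contain signed momentum terms, and they bound those terms by Young's inequality. Inexact steps add the product of an error and the unknown distance to the solution. This product is controlled by a recursion lemma of Schmidt et al.~\cite{SLB} in \cite{RC}, and by spending part of the strong convexity in \cite{GJ}. Our proof needs none of these steps. It does not give the duality gap estimates that such analyses also yield, which are not part of \eqref{eq:rate}.

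\paragraph{Origins of the Techniques.}
Our shifted dual variable is the corrected iterate of Tseng's forward-backward-forward method~\cite{Tseng}. B\"ohm et al.~\cite{BSCB} use the same substitution to relate Tseng's method to the forward-reflected-backward method~\cite{MT}. Comparing an inexact step with the exact one by the triangle inequality is Rockafellar's argument for the proximal point method~\cite{Rock}. For bilinear couplings and constant step sizes, the proximal point view of primal-dual methods is due to He and Yuan~\cite{HY}, and Condat~\cite{Condat} allows summable errors. We combine these ideas in a distance whose primal weight grows with $k$. For the inner loop we use the variance bound of \cite{JZ,XZ} and the fixed-point argument familiar from SAGA~\cite{SAGA}. SVRG without restarts has also been analyzed in \cite{Seb}.

\section{Algorithm}

Write $\ell=(\ell_1,\dots,\ell_n)$, and let $\|\cdot\|$ be the Euclidean norm. The problem is
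\begin{equation}\label{eq:problem}
\min_w\ R_\sigma(w)+g(w).
\end{equation}

\begin{assumption}\label{ass}
Each $\ell_i:\R^d\to\R$ is convex and $L$-smooth, and the map $\ell:\R^d\to\R^n$ is $G$-Lipschitz. The function $g:\R^d\to\R\cup\{\infty\}$ is closed, proper and $\mu$-strongly convex.
\end{assumption}

In \cite{GJ}, $G$ is introduced as a Lipschitz constant of each $\ell_i$, but the proof of Lemma~5 there uses $\|\ell(w)-\ell(w')\|\le G\|w-w'\|$. We assume what that proof uses, because the theorem is false under the other reading (Example~\ref{ex:G}). No problem instance is lost: if each $\ell_i$ is $G_0$-Lipschitz, take $G=\sqrt nG_0$. See also Remark~\ref{rem:G}.

Let $\Pi_\sigma$ be the convex hull of the permutations of $\sigma$, so that $R_\sigma(w)=\max_{\lambda\in\Pi_\sigma}\langle\lambda,\ell(w)\rangle$. Let $\ws$ solve \eqref{eq:problem}. By the subdifferential rules for a sum and a finite maximum, some maximizer $\ls\in\Pi_\sigma$ at $\ws$ satisfies $0\in\sum_i\ls_i\nabla\ell_i(\ws)+\partial g(\ws)$. Hence, for all $\lambda\in\Pi_\sigma$ and all $w$,
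\begin{equation}\label{eq:saddle}
\langle\lambda-\ls,\ell(\ws)\rangle\le0,\qquad
\langle\ls,\ell(\ws)\rangle+g(\ws)\le\langle\ls,\ell(w)\rangle+g(w).
\end{equation}

\subsection{The SOREL Algorithm}

Iteration $k$ of Algorithm~\ref{alg} updates the weights and then approximately minimizes
$$P_k(w)=\langle\lambda_{k+1},\ell(w)\rangle+h_k(w),\qquad h_k(w)=g(w)+\frac1{2\tau_k}\|w-w_k\|^2.$$
We denote the exact minimizer by $\hw_k$. The parameters are those of \cite[Theorem~1]{GJ}:
\begin{equation}\label{eq:param}
\begin{gathered}
\eta_k=\frac{\mu(k+1)}{8G^2},\qquad \theta_k=\frac k{k+1},\qquad \tau_k=\frac4{\mu(k+1)},\qquad \alpha=\frac1{12L},\\
m_k=\left\lceil\frac{384L}{\mu(k+5)}\right\rceil+2,\qquad
\delta_k=\min\left\{\frac{\mu}{8(k+5)},\frac{\mu}{(k+1)^6}\right\}.
\end{gathered}
\end{equation}
That theorem takes $T_k=O(m_k\log(1/\delta_k))$. We make the explicit choice
\begin{equation}\label{eq:T}
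T_k=m_kS_k,\qquad S_k=\lceil2\log_2(\mu/\delta_k)\rceil;
\end{equation}
larger integers $S_k$ give the same error bounds. Both $h_k$ and $P_k$ are strongly convex with modulus $\mu_k=\mu+1/\tau_k=\mu(k+5)/4$. We start the inner counter at $0$ so that every iterate is defined.

\begin{algorithm}[ht]
\caption{SOREL \cite{GJ}}\label{alg}
\begin{algorithmic}[1]
\STATE Given $w_0$, set $w_{-1}=w_0$ and choose $\lambda_0\in\arg\max_{\lambda\in\Pi_\sigma}\langle\lambda,\ell(w_0)\rangle$.
\FOR{$k=0,\dots,K-1$}
\STATE $\lambda_{k+1}=\proj_{\Pi_\sigma}\big(\lambda_k+\eta_k[(1+\theta_k)\ell(w_k)-\theta_k\ell(w_{k-1})]\big)$.
\STATE Put $f_i=n\lambda_{k+1,i}\,\ell_i$, $f=\frac1n\sum_if_i$ and $x_0=\bar w=w_k$.
\FOR{$t=0,\dots,T_k-1$}
\STATE If $t>0$ and $m_k$ divides $t$, set $\bar w=\frac1{m_k}\sum_{j=t-m_k+1}^tx_j$.
\STATE Draw $i$ uniformly from $\{1,\dots,n\}$ and set $d_t=\nabla f_i(x_t)-\nabla f_i(\bar w)+\nabla f(\bar w)$.
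\STATE $x_{t+1}=\prox_{\alpha h_k}(x_t-\alpha d_t)$.
\ENDFOR
\STATE $w_{k+1}=\frac1{m_k}\sum_{j=T_k-m_k+1}^{T_k}x_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Removing the Momentum Term}

Put $\eta_{-1}=0$ and define the shifted dual variable
$$z_k=\lambda_k+\eta_{k-1}\big(\ell(w_k)-\ell(w_{k-1})\big).$$
Since $\theta_k\eta_k=\eta_{k-1}$, the dual update is an ordinary projected step from $z_k$:
\begin{equation}\label{eq:dual}
\lambda_{k+1}=\proj_{\Pi_\sigma}\big(z_k+\eta_k\ell(w_k)\big).
\end{equation}
We measure progress by the weighted distance
$$\Phi_k=\Big((k+1)^2\|w_k-\ws\|^2+c\,\|z_k-\ls\|^2\Big)^{1/2},\qquad c=\frac{32G^2}{\mu^2}.$$
To prove \eqref{eq:rate} it suffices to bound $\E\Phi_k^2$. Let $\rho=\|\sigma\|G/\mu$, which is at most $G/\mu$. Points of $\Pi_\sigma$ are nonnegative and have norm at most $\|\sigma\|$, so
\begin{equation}\label{eq:diam}
\sqrt c\,\|\lambda-\ls\|\le8\rho\quad(\lambda\in\Pi_\sigma),\qquad\text{and hence}\qquad\Phi_0\le\|w_0-\ws\|+8\rho.
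\end{equation}

\section{Theoretical Analysis}

Throughout, Assumption~\ref{ass} holds and the parameters are given by \eqref{eq:param} and \eqref{eq:T}. The proofs are in Appendix~\ref{apx:proofs}. Let $\hat\Phi_k$ be the value that $\Phi_{k+1}$ would have if $w_{k+1}$ were equal to $\hw_k$.

\begin{lem}\label{lem:outer}
Let $\Delta_k=(2k+1)\|\hw_k-\ws\|^2+\frac12(k+1)^2\|\hw_k-w_k\|^2$. For every $k\ge0$, whatever point $w_{k+1}$ the inner loop returns,
$$\hat\Phi_k^2+\Delta_k\le\Phi_k^2\qquad\text{and}\qquad\Phi_{k+1}\le\hat\Phi_k+3(k+1)\|w_{k+1}-\hw_k\|.$$
\end{lem}

This lemma is the whole outer analysis. Suppose, as in \cite{GJ}, that each subproblem is solved to expected accuracy $\delta_k$. Strong convexity gives $\E\|w_{k+1}-\hw_k\|^2\le2(k+1)^{-6}$, and Minkowski's inequality gives
$$(K+1)\big(\E\|w_K-\ws\|^2\big)^{1/2}\le\big(\E\Phi_K^2\big)^{1/2}\le\Phi_0+3\sqrt2\sum_{k\ge0}(k+1)^{-2}\le\Phi_0+7.$$

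It remains to show that the inner loop is accurate enough. For this, \cite{GJ} cites the Prox-SVRG theorem of \cite{XZ}. We give a direct proof, for three reasons. The method of \cite{XZ} restarts each epoch at $\bar w$, whereas Algorithm~\ref{alg} does not. Its error is proportional to the initial gap, which here is random. Finally, its step size depends on the smoothness of the sampled functions $f_i$, which can exceed $L$.

Let $\bar L$ be a smoothness constant of all the $f_i$ in all iterations; $\bar L=n\sigma_nL$ is always valid. Let $k_0$ be the least $k\ge0$ with $\bar L\le L+2\mu_k$, and let $\E_k$ denote expectation given $w_0,\dots,w_k$.

\begin{lem}\label{lem:inner}
For $k\ge k_0$, we have $\E_k\|w_{k+1}-\hw_k\|^2\le2^{1-S_k}\big(\|w_k-\hw_k\|+\rho\big)^2$.
\end{lem}

Lemma~\ref{lem:outer} bounds $\|w_k-\hw_k\|$ by $\sqrt2\,\Phi_k$, so the two lemmas combine into a scalar recursion.

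\begin{theo}\label{thm}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} with the parameters \eqref{eq:param} and \eqref{eq:T} satisfies
$$\E\|w_K-\ws\|^2=O\left(\frac{G^2}{\mu^2K^2}\right).$$
More precisely, with $\rho=\|\sigma\|G/\mu\le G/\mu$:
\begin{enumerate}
\item[(i)] For all $K\ge k_0$, we have $(K+1)^2\,\E\|w_K-\ws\|^2\le4\,\E(\Phi_{k_0}+\rho)^2<\infty$. If $k_0=0$, this bound is at most $4(\|w_0-\ws\|+9\rho)^2$.
\item[(ii)] Whatever $k_0$ and $w_0$ are, $\limsup_{K\to\infty}K^2\,\E\|w_K-\ws\|^2\le64\rho^2$.
\end{enumerate}
\end{theo}

Part (i) gives the rate. Its constant depends on the starting point, as does the one in the proof in \cite{GJ}. Part (ii) is a refinement: for large $K$ the constant in \eqref{eq:rate} is absolute.

\begin{coro}\label{cor}
For all sufficiently small $\epsilon$, Algorithm~\ref{alg} reaches $\E\|w_K-\ws\|^2\le\epsilon$ with sample complexity
$$O\left(\frac{nG}{\mu\sqrt\epsilon}\log\frac G{\mu\sqrt\epsilon}+\frac L\mu\log^2\frac G{\mu\sqrt\epsilon}\right).$$
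\end{coro}

\begin{remark}\label{rem:G}
If each loss is $G_0$-Lipschitz and $G=\sqrt nG_0$, then $\rho^2\le n\sigma_nG_0^2/\mu^2$. The factor $n\sigma_n$ is at most $1/\beta$ for CVaR at level $\beta$, at most $r$ for the $r$-extremile, and at most $\gamma/(1-e^{-\gamma})$ for the exponential risk with parameter $\gamma$. For these three families, which are the ones considered in \cite{GJ}, we therefore get the rate $O(G_0^2/(\mu^2K^2))$ with no factor $n$. The only change is that the dual step size is divided by $n$.
\end{remark}

\begin{remark}\label{rem:L}
We have $k_0=0$ if the constant $L$ in \eqref{eq:param} is also a smoothness constant of the $f_i$, which is the uniform sampling hypothesis in \cite{XZ}. We also have $k_0=0$, with $L$ unchanged, if $i$ is drawn with probability $\lambda_{k+1,i}$ and $f_i=\ell_i$. Indeed, the proof of Lemma~\ref{lem:inner} uses only that the sampled function is convex and $\bar L$-smooth with mean $f=\langle\lambda_{k+1},\ell\rangle$. In general, no bound in terms of $G$, $L$, $\mu$ and $\|w_0-\ws\|$ alone holds from the first iteration on (Example~\ref{ex:L}).
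\end{remark}

\section{Conclusion}

The rate of SOREL follows from the boundedness of one weighted distance. Exact iterations do not increase this distance, and the inner loop perturbs it by a summable amount. The outer argument uses neither the smoothness of the losses nor the form of the inner solver, so it applies to any sufficiently accurate method for the primal subproblems.

\appendix

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Write $\hw=\hw_k$ and $u=\lambda_{k+1}-\ls$. The projection \eqref{eq:dual} and the first inequality in \eqref{eq:saddle} give
$\langle u,z_k+\eta_k\ell(w_k)-\lambda_{k+1}\rangle\ge0\ge\eta_k\langle u,\ell(\ws)\rangle$. Therefore
$$\|z_k-\ls\|^2\ge\|u\|^2+2\langle u,z_k-\lambda_{k+1}\rangle\ge\|u\|^2+2\eta_k\langle u,\ell(\ws)-\ell(w_k)\rangle.$$
The exact step would produce $\hat z=\lambda_{k+1}+\eta_k(\ell(\hw)-\ell(w_k))$. Expanding the square and using the last display,
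\begin{equation}\label{eq:a}
\|\hat z-\ls\|^2\le\|z_k-\ls\|^2+2\eta_k\langle u,\ell(\hw)-\ell(\ws)\rangle+\eta_k^2G^2\|\hw-w_k\|^2.
\end{equation}
Next, add $P_k(\hw)+\frac{\mu_k}2\|\hw-\ws\|^2\le P_k(\ws)$ to the second inequality in \eqref{eq:saddle} at $w=\hw$. The values of $g$ cancel, leaving
\begin{equation}\label{eq:b}
2\langle u,\ell(\hw)-\ell(\ws)\rangle\le\tau_k^{-1}\big(\|w_k-\ws\|^2-\|\hw-w_k\|^2\big)-\mu_k\|\hw-\ws\|^2.
\end{equation}
Insert \eqref{eq:b} into \eqref{eq:a} and multiply by $c$. The result is the first claim, because
$$c\eta_k/\tau_k=(k+1)^2,\qquad c\eta_k^2G^2=\tfrac12(k+1)^2,\qquad c\eta_k\mu_k=(k+2)^2+(2k+1).$$
For the second claim, $\Phi_{k+1}$ and $\hat\Phi_k$ are the norms of
\begin{equation}\label{eq:map}
\Big((k+2)(w-\ws),\ \sqrt c\,\big[u+\eta_k(\ell(w)-\ell(w_k))\big]\Big)
\end{equation}
at $w=w_{k+1}$ and $w=\hw$. As a function of $w$, this vector has squared Lipschitz constant at most $(k+2)^2+\frac12(k+1)^2\le9(k+1)^2$.
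\end{proof}

The next proof uses two standard facts. The proximal map of a closed $\nu$-strongly convex function is $(1+\nu)^{-1}$-Lipschitz. A convex $M$-smooth function $\phi$ satisfies \cite[Theorem~2.1.5]{Nes}
\begin{equation}\label{eq:smooth}
\tfrac1{2M}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\le\tfrac M2\|x-y\|^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Condition on $w_0,\dots,w_k$ and drop the index $k$ from $\hw_k$, $m_k$ and $S_k$. Put
$$r(x)=\|x-\hw\|^2,\qquad D(x)=f(x)-f(\hw)-\langle\nabla f(\hw),x-\hw\rangle.$$
Since $f$ is a convex combination of the losses, $0\le D\le Lr/2$.

\emph{One step.} Let $a_i(x)=\nabla f_i(x)-\nabla f_i(\hw)$. Averaging \eqref{eq:smooth} over $i$ gives $\E_i\|a_i(x)\|^2\le2\bar LD(x)$. As $d_t-\nabla f(\hw)=a_i(x_t)-[a_i(\bar w)-\E_ia_i(\bar w)]$, we get
$$\E_i\|d_t-\nabla f(\hw)\|^2\le4\bar L\big(D(x_t)+D(\bar w)\big).$$
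Convexity gives $\E_i\langle d_t-\nabla f(\hw),x_t-\hw\rangle\ge D(x_t)$. Since $\hw=\prox_{\alpha h_k}(\hw-\alpha\nabla f(\hw))$, the Lipschitz bound on the proximal map now yields
$$(1+2\alpha\mu_k)\,\E_ir(x_{t+1})\le r(x_t)-2\alpha D(x_t)+4\alpha^2\bar L\big(D(x_t)+D(\bar w)\big).$$
Set $H=2\alpha(\mu_kr+D)$ and $B=r-2\alpha D+H/6$. From $\alpha=1/(12L)$ and $\bar L\le L+2\mu_k$ we have $4\alpha^2\bar LD\le\frac\alpha3(D+\mu_kr)=H/6$. Hence
\begin{equation}\label{eq:step}
\E_i\big[B(x_{t+1})+\tfrac56H(x_{t+1})\big]\le B(x_t)+\tfrac16H(\bar w).
\end{equation}
Moreover $0\le B\le(6L/\mu_k+1/6)H\le mH/12$, because $2\alpha D\le r$ and $m\ge96L/\mu_k+2$.

\emph{One epoch.} Let $V_s=\E B(x_{sm})$, let $U_0=mH(w_k)$, and let $U_s=\sum_{j=(s-1)m+1}^{sm}\E H(x_j)$ for $s\ge1$. As $H$ is convex, the reference point used in steps $sm\le t<(s+1)m$ satisfies $m\,\E H(\bar w)\le U_s$. Summing \eqref{eq:step} over these steps gives
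$$V_{s+1}+\tfrac56U_{s+1}\le V_s+\tfrac16U_s.$$
Summing only over those with $t\ge j$ gives $V_{s+1}\le\E B(x_j)+\frac16U_s$. Average this over $sm<j\le(s+1)m$ and use $B\le mH/12$:
$$V_{s+1}\le\tfrac1{12}U_{s+1}+\tfrac16U_s.$$
Adding the two displays,
$$2V_{s+1}+\tfrac34U_{s+1}\le V_s+\tfrac13U_s\le\tfrac12\big(2V_s+\tfrac34U_s\big).$$
Since $V_0\le U_0/12$, it follows that $U_S\le2^{1-S}U_0$. By convexity again, $\E H(w_{k+1})\le2^{1-S}H(w_k)$, and so
$$\E\,r(w_{k+1})\le2^{1-S}\big(r(w_k)+D(w_k)/\mu_k\big).$$
Finally, $f$ is Lipschitz with constant $\|\sigma\|G=\mu\rho$, so $D(w_k)/\mu_k\le2\rho\|w_k-\hw\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) Put $\Psi_k=(\E(\Phi_k+\rho)^2)^{1/2}$ and $e_k=3(k+1)(\E\|w_{k+1}-\hw_k\|^2)^{1/2}$. These are finite, since each iterate takes finitely many values. Lemma~\ref{lem:outer} gives $\|w_k-\hw_k\|\le\sqrt2\,\Phi_k$ and, by Minkowski's inequality, $\Psi_{k+1}\le\Psi_k+e_k$. For $k\ge k_0$, Lemma~\ref{lem:inner} and $2^{-S_k/2}\le\delta_k/\mu$ then give
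$$e_k\le\frac{6(k+1)\delta_k}{\mu}\,\Psi_k,\qquad\text{where}\qquad
\sum_{k\ge0}\frac{6(k+1)\delta_k}\mu\le6\Big(\frac1{40}+\sum_{j\ge2}j^{-5}\Big)<0.45<\ln2.$$
Thus $\Psi_K\le2\Psi_{k_0}$ for $K\ge k_0$. Now use $(K+1)\|w_K-\ws\|\le\Phi_K$ and, if $k_0=0$, the bound \eqref{eq:diam}.

(ii) Let $\varphi_k=(\E\Phi_k^2)^{1/2}$ and $\hat\varphi_k=(\E\hat\Phi_k^2)^{1/2}$. By the proof of (i), $\varphi_k$ is bounded and $\sum_k e_k<\infty$. By Lemma~\ref{lem:outer}, $\varphi_{k+1}\le\hat\varphi_k+e_k\le\varphi_k+e_k$ and
$$\E\Delta_k\le\varphi_k^2-\hat\varphi_k^2\le\varphi_k^2-\varphi_{k+1}^2+2e_k\varphi_{k+1}.$$
So $\sum_k\E\Delta_k<\infty$, which forces $\liminf_k(k+1)\E\Delta_k=0$. The triangle inequality in \eqref{eq:map}, together with \eqref{eq:diam}, gives $\hat\Phi_k\le8\rho+3\sqrt{(k+1)\Delta_k}$. Hence $\liminf_k\hat\varphi_k\le8\rho$. Since $\varphi_K\le\hat\varphi_k+\sum_{j\ge k}e_j$ whenever $K>k$, we conclude that $\limsup_K\varphi_K\le8\rho$.
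\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Iteration $k$ evaluates $O((n+m_k)S_k)$ losses and gradients, and $S_k=O(\log(k+2))$. The first $K\ge2$ iterations therefore cost $O(nK\log K+(L/\mu)\log^2K)$. By Theorem~\ref{thm}(ii), $K=\lceil9G/(\mu\sqrt\epsilon)\rceil$ suffices for small $\epsilon$.
\end{proof}

\section{Examples}\label{apx:examples}

These examples explain the form of Assumption~\ref{ass} and Theorem~\ref{thm}. They are not used in the proofs above. The first shows that a Lipschitz constant of the individual losses cannot serve as $G$ in $\eta_k$, even if the constant in \eqref{eq:rate} may depend on the instance.

\begin{example}\label{ex:G}
Let $n=20$ and $w=(x,y)\in\R^2$. Let $\ell_i(w)=a_iy$, where ten of the $a_i$ equal $1$ and ten equal $-1$. Let $\sigma$ have ten entries $0$ and ten entries $1/10$, and let
$$g(w)=\tfrac12\|w\|^2+\psi(w),\qquad\psi(x,y)=\max_{|q|\le1/4}(qy-q^2x).$$
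Each loss is $1$-Lipschitz and $10^{-3}$-smooth. Run Algorithm~\ref{alg} from $w_0=(0,1)$ with $G=\mu=1$ and $L=10^{-3}$ in \eqref{eq:param}, and with any $T_k\ge m_k$. Then the iterates are deterministic and $\|w_k-\ws\|$ is not $O(1/k)$.
\end{example}

\begin{proof}
Here $R_\sigma(w)=|y|$ and $\psi\ge0=\psi(0)$, so $\ws=0$. Every subgradient of $\psi$ has the form $(-p,q)$ with $0\le p\le1/16$ and $|q|\le1/4$. If $y\ne0$, the maximizer defining $\psi$ is unique, and
\begin{equation}\label{eq:q}
qy>0,\qquad p=q^2,\qquad|q|\ge\min\{1/4,\ |y|/(2\|w\|)\}.
\end{equation}
Since $\Pi_\sigma=\{\lambda\in[0,1/10]^{20}:\sum_i\lambda_i=1\}$, the dual iterates are $\lambda_k=(\mathbf1+s_ka)/20$, where $s_0=1$ and
$$s_{k+1}=\proj_{[-1,1]}\big(s_k+\tfrac52[(2k+1)y_k-ky_{k-1}]\big).$$
For some $(-p_k,q_k)\in\partial\psi(\hw_k)$, the exact primal step $\hw_k=(\hat x_k,\hat y_k)$ satisfies
\begin{equation}\label{eq:exact}
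(k+5)\hw_k=(k+1)w_k+4(p_k,\,-s_{k+1}-q_k).
\end{equation}
The losses are linear, so $d_t=\nabla f$. Each inner step thus multiplies the distance to $\hw_k$ by at most $1/(\alpha\mu_k)=48L/(k+5)$. If $\|w_k\|\le2$, then \eqref{eq:exact} gives $\|\hw_k\|\le2-2/(k+5)$ and $\|\hw_k-w_k\|\le14/(k+5)$. By induction, for all $k$,
\begin{equation}\label{eq:err}
\|w_k\|\le2,\qquad\|w_{k+1}-\hw_k\|\le(k+5)^{-2}.
\end{equation}

Put $b_k=(-1)^ky_k$. We claim that $s_{k+1}=(-1)^k$ and $-(k+4)^{-2}\le b_k\le4/(k+1)$. This holds for $k=0$. Assume it for $k$ and put $\hat b=(-1)^{k+1}\hat y_k$. By \eqref{eq:exact},
$$(k+5)\hat b+4(-1)^{k+1}q_k=4-(k+1)b_k\in\big[0,\ 4+\tfrac1{k+4}\big].$$
If $\hat b\ne0$, the two terms on the left have the same sign by \eqref{eq:q}. So $(k+5)\hat b$ lies in the same interval. With \eqref{eq:err} and $|q_k|\le1/4$ we obtain
\begin{equation}\label{eq:osc}
-(k+5)^{-2}\le b_{k+1}\le\tfrac4{k+4},\qquad(k+5)b_{k+1}+(k+1)b_k\ge\tfrac{14}5.
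\end{equation}
In particular $(k-2)b_{k+1}\ge-2$, so $(2k+3)b_{k+1}+(k+1)b_k\ge4/5$. The dual update then gives $s_{k+2}=(-1)^{k+1}$, which proves the claim.

Suppose that $\|w_k\|=O(1/k)$. By \eqref{eq:err} and \eqref{eq:osc}, we have $\|\hw_k\|=O(1/k)$ and $\max\{|\hat y_k|,|\hat y_{k+1}|\}=\Omega(1/k)$. By \eqref{eq:q}, $p_k+p_{k+1}$ is then bounded away from zero for large $k$. But \eqref{eq:exact} and \eqref{eq:err} show that the first coordinate of $w_{k+1}-w_k$ is $4p_k/(k+5)+O(k^{-2})$. So the first coordinate of $w_k$ tends to infinity, a contradiction.
\end{proof}

The second example shows that the explicit bound in Theorem~\ref{thm}(i) can fail when $k_0>0$.

\begin{example}\label{ex:L}
Let $d=1$, $\sigma=(0,\dots,0,1)$, $\ell_1(w)=\sqrt{1+w^2}$, $\ell_2=\dots=\ell_n=0$, $g(w)=w^2/2$ and $w_0=1$. Assumption~\ref{ass} holds with $G=L=\mu=1$, and $\ws=0$. For any fixed $T_0\ge m_0$, we have $\E|w_1-\ws|^2=\Omega(n)$ as $n\to\infty$.
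\end{example}

\begin{proof}
Here $\lambda_1=\lambda_0=(1,0,\dots,0)$, and the first inner loop is $x_{t+1}=(48x_t-4d_t+1)/53$. The point $x_1<1$ does not depend on $n$. With probability $n^{-1}(1-1/n)^{T_0-1}$, index $1$ is drawn at step $t=1$ and at no other step. On this event $d_1=n(\ell_1'(x_1)-\ell_1'(1))+\ell_1'(1)$, where $\ell_1'(x_1)<\ell_1'(1)$, and $|d_t|\le1$ for $t\ne1$. Hence $x_t=\Omega(n)$ for $2\le t\le T_0$. So $w_1=\Omega(n)$ on an event of probability $\Omega(1/n)$.
\end{proof}

\end{document}
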